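# Learning the Sampling Weights of Accelerated Solvers for Positive Definite Systems: Greedy Probing & Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy sampling and momentum each speed up sketch-and-project methods, and we study how to combine them. We consider a positive definite system $Ax=b$ whose diagonal blocks are scaled to the identity. This covers coordinate descent, and the Kaczmarz method with independent rows. If an operation on block $i$ costs $c_i$, the best guarantee of accelerated coordinate descent over all sampling weights is $O(K\log(1/\varepsilon))$, where $K=\min\{\sum_i c_is_i: A\succeq \operatorname{diag}(s_i^{-2}I)\}$. The minimizing weights are not known in advance. We give a randomized method that attains this bound in exact arithmetic without spectral information, after a set-up costing $K$ times a polylogarithmic factor. The bound can be polynomially smaller than the standard guarantees for greedy, accelerated and conjugate gradient methods. The method applies a greedy rule to random probes instead of residuals. Residuals alone do not suffice: on some block systems, every method that starts at a fixed point and uses only residuals needs $\Omega(K^{5/4})$ steps, whatever its greedy rule or momentum. A conjugate gradient version may exempt any $k$ directions from the definition of $K$, at the price of a factor $k+1$ and further logarithms.

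## 1 Introduction

We consider the problem

$$Ax=b,\qquad A\in\mathbb R^{n\times n}\ \text{symmetric positive definite},\tag{1}$$

with solution $x^*$. The unknowns are split into $q$ blocks, and each diagonal block $A_{ii}$ is scaled to the identity. Problem (1) is the dual form of every *Sketch & Project* (SP) method whose sketched equations are linearly independent (Gower and Richtárik, 2015). It includes coordinate descent on positive definite and full-rank least squares problems, and the Kaczmarz method on systems of full row rank.

Morshed, Ahmad and Noor-E-Alam (2020) equipped SP methods with greedy sampling and heavy ball momentum. In their experiments the two devices help together, but their momentum rate does not improve on their basic rate. They close by asking for adaptive greedy rules and for a randomized counterpart of the *Conjugate Gradient* (CG) method. Behind these requests is a basic question: what should a method gain from having both devices, and how can it obtain that gain?

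Each device is well understood on its own. Greedy rules were analyzed by Nutini et al. (2015) and Gower et al. (2021). Accelerated coordinate descent is due to Nesterov (2012) and Lee and Sidford (2013), and its square-root sampling rule to Allen-Zhu et al. (2016) and Nesterov and Stich (2017). Existing combinations either keep the worst-case bound of random sampling (Lu et al., 2018; Locatello et al., 2018) or update an auxiliary sequence in all coordinates (Song et al., 2017). The stochastic CG method of Zeng et al. (2024) reduces to CG in the deterministic case, but has no square-root guarantee for general sketches.

Call weights $s_1,\dots,s_q$ *admissible* if $A\succeq\operatorname{diag}(s_i^{-2}I)$. The number $s_i^2$ acts as a local condition number of block $i$. Per digit of accuracy, the greedy guarantee is about $\sum_i s_i^2$ steps for the best admissible weights, and the greedy rule does not need to know them. Uniform acceleration pays $q\max_i s_i$. Acceleration with *known* weights pays $\sum_i s_i$, which is at most each of these. The last bound is the natural target, because it takes the square root block by block.

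We show that this target can be reached without knowing the weights, up to a polylogarithmic factor in the set-up. We also show that greedy rules applied to residuals cannot reach it from a fixed starting point.

### 1.1 Notation

We write $x_i$ for block $i$ of $x$, and $E_i$ for the matrix that embeds this block in $\mathbb R^n$. The projector onto a set $J$ of blocks is $\Pi_J$. We put $\|x\|_A^2=x^TAx$ and $\kappa=1/\lambda_{\min}(A)\ge1$. The accuracy $\varepsilon$ and the failure probability $\delta$ lie in $(0,1)$, and
$$\ell=1+\log(n\kappa/\delta).$$
Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 1.2 Outline

Section 2 reviews earlier methods and lists the contributions. Section 3 sets up the model, and Section 4 gives the algorithms. Section 5 states the results, Section 6 specializes them, and Section 7 concludes. The main proofs are in the Appendix.

## 2 Preliminaries & Contributions

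**Sketch & Project methods.** Take a consistent system $My=h$, a metric $B\succ0$ and sketches $\Omega_1,\dots,\Omega_q$. Let $U_i$ be an orthonormal basis of the range of $B^{-1/2}M^T\Omega_i$, and let $U=[U_1,\dots,U_q]$. Substitute $y=y_0+B^{-1/2}Ux$ and put $A=U^TU$. The SP step then becomes
$$x\leftarrow x-E_i(Ax-b)_i\tag{2}$$
for a suitable $b$. We have $A_{ii}=I$, and $A\succ0$ exactly when the ranges are independent.

**Greedy and optimal sampling.** The maximum distance rule picks the block with the largest residual. Capped rules pick among the blocks whose residuals exceed a threshold. The best fixed distribution for (2) solves a semidefinite program (Gower and Richtárik, 2015; see also Richtárik and Takáč, 2016).

The closest work on learning diagonal weights is that of Jambulapati et al. (2023), who compute near-optimal diagonal preconditioners quickly. They minimize one global condition number, which the solver then pays on every row.

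### 2.1 Summary of Contributions

**The best accelerated bound without spectral information.** Theorem 7 solves (1) at cost $O(K\log(1/\varepsilon)+K\ell^8)$. It also returns weights that are optimal up to an absolute constant. Table 1 compares the guarantees.

| Method | Steps per digit | Example of Section 6 |
|---|---|---|
| Uniform sampling | $q\kappa$ | $n^3$ |
| Maximum distance rule | $\min\sum_i s_i^2$ | $n^2$ |
| Uniform or semi-greedy acceleration | $q\sqrt\kappa$ | $n^2$ |
| CG | $q\sqrt{\lambda_{\max}(A)\kappa}$ | $n^2$ |
| Theorem 7, after set-up | $\min\sum_i s_i$ | $n\log n$ |

*Table 1: Guarantees up to constants, with unit costs. Minima are over admissible weights.*

**A randomized CG method.** One small eigenvalue with a spread-out eigenvector can force all weights to be large. Theorem 8 removes the influence of any $k$ such directions.

**A limit of greedy sampling with momentum.** Theorem 9 gives block systems with $K=O(q)$ on which all residual-driven methods need $\Omega(q^{5/4})$ steps.

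**Borrowed ideas.** Algorithm 1 is a form of known accelerated coordinate descent. Theorem 1 uses the standard arguments behind the $\pi/2$ theorem (Nesterov, 1998) and Maurey's factorization theorem (1974). Our learning rule draws on three sources: multiplicative updates for packing problems (Young, 2001; Jambulapati et al., 2023), bulk marking (Dörfler, 1996), and the random test vectors of adaptive multigrid (Brezina et al., 2004). Using a fixed linear iteration to precondition CG is classical (Björck and Elfving, 1979). The lower bound is a chain argument in the tradition of Nemirovski and Yudin (1983).

## 3 Technical Tools

**Assumptions.** Throughout, $A\succ0$, $A_{ii}=I$, and arithmetic is exact. Block $i$ has a known price $c_i\ge1$. Evaluating $(Ax)_i$ for a stored vector $x$ costs $c_i$, and so does a vector operation confined to block $i$. A scalar operation or random draw costs 1. Section 6 realizes this model with $c_i$ equal to a number of nonzeros.

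**Weights.** For $s\in[1,\infty)^q$, let $S=\operatorname{diag}(s_iI)$ and $C(s)=\sum_ic_is_i$. Define
$$K_k=\min\{C(s):\ A-S^{-2}\text{ has at most }k\text{ negative eigenvalues}\},\qquad K=K_0.$$
Positive admissible weights automatically satisfy $s_i\ge1$, because $A_{ii}=I$. Note that $K_k\ge\sum_ic_i$ and $\kappa\le K^2$.

**Rates without momentum.** Step (2) lowers $\|x-x^*\|_A^2$ by $\|(Ax-b)_i\|^2$. The worst-case one-step rates of a fixed distribution $w$ and of the maximum distance rule are therefore
$$\mu(w)=\min_{e\ne0}\frac{\sum_iw_i\|(Ae)_i\|^2}{\|e\|_A^2},\qquad \mu_\infty=\min_{e\neq0}\frac{\max_i\|(Ae)_i\|^2}{\|e\|_A^2}.$$

**The filter.** Let $p$ be the least even integer with $p\ge\max\{8,\log_2n\}$. For weights $s$, put
$$T=(I+SAS)^{-1}=S^{-1}(A+S^{-2})^{-1}S^{-1},$$
$$\rho_i=\operatorname{tr}(T^p)_{ii},\qquad \rho(J)=\sum_{i\in J}\rho_i,\qquad d=\operatorname{tr}T^p.$$
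We have $0\prec T\prec I$, and $s$ is admissible exactly when $T\preceq I/2$. Thus $d$ is a soft count of the directions that the weights serve badly, and $\rho_i$ is the share of these directions in block $i$. Applying $T$ costs about $C(s)$, even when $s$ is far from admissible.

**The potential.** Define
$$\psi(t)=\sum_{j\ge p}\frac{t^j}{j},\qquad \Psi=\operatorname{tr}\psi(T).$$
We have $\psi(t)=t^p\sum_{j\ge0}t^j/(p+j)$. Also $1-\|T\|\ge1/(1+\kappa)$, since $SAS\succeq I/\kappa$. Hence
$$\frac dp\le\Psi\le d\,\min\Big\{\frac1{p(1-\|T\|)},\ 1+\log(1+\kappa)\Big\}.\tag{3}$$

## 4 Algorithms

### 4.1 Weighted Momentum

The inner solver is applied to $H=A+S^{-2}$, or to $H=A$ when $s$ is admissible.

> **Algorithm 1: Momentum$(H,b,s,\Lambda)$**
>
> Set $\Sigma=\sum_is_i$, $\tau=1/(2\Sigma)$, $\gamma=(1-\tau)/(1+\tau)$ and $u=v=0$. Repeat $N=\lceil\Lambda/\tau\rceil$ times:
> 1. Draw $i$ with probability $s_i/\Sigma$, and set $v\leftarrow\gamma v$.
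> 2. Compute $g=(b-H(u+v))_i$.
> 3. Set $u_i\leftarrow u_i+\frac{1+s_i}4g$ and $v_i\leftarrow v_i+\frac{1-s_i}4g$.
>
> Return $u+v$.

For a fixed index sequence, the output is a linear function $Zb$ of $b$.

### 4.2 Greedy Probing

The routine **Probe$(s,\eta)$** draws $R=\lceil24\log(4q/\eta)\rceil$ independent uniform sign vectors $\xi_j\in\{\pm1\}^n$. It computes approximations $y_j$ to $T^{p/2}\xi_j$. Each product with $T$ uses a fresh call of Algorithm 1, with $H=A+S^{-2}$ and $\Lambda=\log(1200\,Rp\,8^p/\eta)$. The routine returns
$$\hat\rho_i=\frac1R\sum_{j=1}^R\|(y_j)_i\|^2,\qquad \hat d=\sum_i\hat\rho_i.$$

> **Algorithm 2: Learn$(k,s)$**
>
> Repeat the following round. Rounds are numbered $t=1,2,\dots$ across all calls.
> 1. Run Probe$(s,\delta/(4t^2))$.
> 2. If $\hat d\le2^{-p}/5+50k$, return $s$.
> 3. Sort the blocks by decreasing $\hat\rho_i/(c_is_i)$. Let $\mathcal W$ be the shortest initial segment with $\hat\rho(\mathcal W)\ge\hat d/2$.
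> 4. Multiply $s_i$ by $e^{1/p}$ for every $i\in\mathcal W$.

A round that reaches step 3 is a *marking round*. Step 3 is a capped greedy rule whose scores come from probes. The selected blocks are sampled more often from then on.

### 4.3 The Two Solvers

> **Algorithm 3: Momentum with learned weights**
> 1. Set $s=\text{Learn}(0,\mathbf 1)$.
> 2. Set $s'=\text{Learn}(0,\max\{\mathbf 1,s/2\})$. If $C(s')\le\frac34C(s)$, replace $s$ by $s'$ and repeat this step.
> 3. Return Momentum$(A,b,s,\log(6/(\varepsilon^2\delta)))$.

> **Algorithm 4: CG with learned weights, given $k$**
> 1. Set $s=\text{Learn}(k,\mathbf 1)$.
> 2. Draw one index sequence for Algorithm 1, with $H=A+S^{-2}$ and $\Lambda=\log(18n/\delta)$. Let $Z$ be the resulting linear map.
> 3. Run preconditioned CG on (1) from zero, using $P=(Z+Z^T)/2$ as the approximate inverse.

## 5 Convergence Theory

We first identify the two benchmarks.

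**Theorem 1.** *(a) With the minimum taken over admissible weights,*
$$\max_w\mu(w)=\Big(\min\sum_is_i^2\Big)^{-1},\qquad \max_w\mu(w)\le\mu_\infty\le\frac\pi2\max_w\mu(w).$$
*(b) We have $Q\le K\le1.4\,Q$, where*
$$Q=\max_{x\ne0}\frac{\big(\sum_i(c_i\|x_i\|)^{2/3}\big)^{3/2}}{\|x\|_A}.$$

**Remark.** Without momentum, the greedy rate matches that of the best fixed distribution. It is governed by the growth of $x^TAx$ in the $\ell_1$ norm. With momentum, the $\ell_{2/3}$ quasi-norm takes over this role. For unit prices, part (a), the bound $s_i\ge1$ and the Cauchy–Schwarz inequality give
$$K\le\min\Big\{q\sqrt\kappa,\ \frac{\pi}{2\mu_\infty},\ \sqrt{\frac{\pi q}{2\mu_\infty}}\Big\}.$$

**Technical results.** The first two lemmas concern the subroutines.

**Lemma 2.** *Let $\Lambda\ge1$, and let $H=A+S^{-2}$, or $H=A$ with $s$ admissible. For every $b$,*
$$\mathbb E\|Zb-H^{-1}b\|_H^2\le2e^{-\Lambda}\|H^{-1}b\|_H^2.$$
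*With probability at least $1-e^{-\Lambda}$, both $Z$ and $Z^T$ can be applied at cost $O(\Lambda C(s))$.*

**Lemma 3.** *With probability at least $1-\eta$, Probe$(s,\eta)$ costs $O(C(s)\log^3(2n/\eta))$, and every set $J$ of blocks satisfies*
$$\hat\rho(J)\le3\rho(J)+\frac{2^{-p}}{200},\qquad\rho(J)\le4\hat\rho(J)+\frac{2^{-p}}{100}.\tag{4}$$

Call a round *good* if these conclusions hold. The next two lemmas are the core of the analysis. The marked set is cheap compared with the unknown optimum, and raising its weights always makes progress.

**Lemma 4.** *In a good marking round of Learn$(k,\cdot)$, we have $\sum_{i\in\mathcal W}c_is_i\le200K_k$. Hence $C(s)$ grows by at most $400K_k/p$.*

**Lemma 5.** *A good marking round starts with $d\ge2^{-p}/16$ and lowers $\Psi$ by at least $d/(64p)$.*

**Lemma 6.** *Suppose that all rounds are good.*

*(a) Learn$(k,\mathbf 1)$ stops after $O(\ell^3)$ rounds, with $C(s)=O(K_k\ell^2)$.*

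*(b) If $2s$ is admissible, Learn$(0,s)$ stops after $O(p)$ rounds and raises $C(s)$ by at most $C_0K$, where $C_0$ is an absolute constant.*

*(c) Every output of Learn$(k,\cdot)$ satisfies $d\le2^{-p}+200k$. For $k=0$ it is admissible.*

Our main result follows.

**Theorem 7.** *Under the assumptions of Section 3, the following holds with probability at least $1-\delta$. Algorithm 3 finds admissible weights with $C(s)=O(K)$, and returns $x$ with $\|x-x^*\|_A\le\varepsilon\|x^*\|_A$, at total cost*
$$O\big(K\log(1/\varepsilon)+K\ell^8\big).$$
*The algorithm uses no information about $K$, $\kappa$ or the spectrum of $A$.*

**Theorem 8.** *Under the assumptions of Section 3, fix an integer $k\ge0$. With probability at least $1-\delta$, the matrix $P$ in Algorithm 4 is positive definite and the following holds for all $b$ and $\varepsilon$. The iterates reach $\|x-x^*\|_A\le\varepsilon\|x^*\|_A$ within total cost*
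$$O\big(K_k\,(\ell^8+k\ell^5+\ell^4\log(1/\varepsilon))\big).$$

**Remark.** The value of $k$ need not be known. Interleave the runs for $k=0,1,2,4,\dots$ up to $2n$, and keep the iterate with the smallest value of $\frac12x^TAx-b^Tx$. Since $K_k$ is nonincreasing, this costs $\min_k(k+1)K_k$ up to logarithmic factors.

To state the lower bound, we define a class of methods. A *residual-driven method* keeps one subspace $\mathcal V_i$ in each block, initially $\{0\}$. Let $\mathcal V=\bigoplus_i\mathcal V_i$.

- It knows $b$, the partition and the spectrum of $A$. It also sees $Ax$, free of charge, for every $x\in\mathcal V$.
- In one step it chooses a point $x\in\mathcal V$ and a block $i$, by any deterministic or random rule based on this information. It then adds $(Ax-b)_i$ to $\mathcal V_i$.
- Its output is any point of $\mathcal V$.

The class contains iteration (2) started at zero, with any residual-based greedy or capped rule and any step sizes and momentum. It also contains Nesterov-type variants, full orthogonalization, and CG at $q$ steps per iteration. Any other fixed starting point reduces to zero by shifting $b$.

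**Theorem 9.** *Let $h\ge1$ be an integer and let $q=2h^4$. There is a random system (1) with $q$ blocks, unit prices, $n=3h^5$ and $K\le11q$ that has the following property. Every residual-driven method that takes at most $q^{5/4}/40$ steps returns, with probability at least $3/4$, a point with*
$$\|x-x^*\|_A^2\ge\tfrac16\|x^*\|_A^2.$$

**Remark.** For fixed $\varepsilon$ and $\delta$, Algorithm 3 solves these systems with $O(q\log^8q)$ block operations. The construction uses blocks of growing dimension. It does not cover random starting points, which are themselves probes.

## 6 Special Cases Discussion

**Coordinate descent.** Let $M\succ0$ be sparse. Use scalar blocks, scale $M$ to unit diagonal, and let $c_i$ be the number of nonzeros in row $i$. Theorem 7 gives the following.

**Corollary 10.** *A system with matrix $M\succ0$ can be solved to relative error $\varepsilon$ in the $M$-norm, with probability at least $1-\delta$, in $O(K\log(1/\varepsilon)+K\log^8(2K/\delta))$ arithmetic operations. Here*
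$$K=\min\Big\{\sum_i\operatorname{nnz}(M_{i,:})\sqrt{M_{ii}/\omega_i}\ :\ 0\prec\operatorname{diag}(\omega)\preceq M\Big\}.$$

The choice $\omega_i=\lambda_{\min}(M)$ recovers the usual bound for accelerated coordinate descent.

**Kaczmarz and least squares.** Let $M$ have independent rows of unit length, and put $A=MM^T$. Storing $M^Tx$ along with $x$ realizes the cost model with $c_i=\operatorname{nnz}(M_{i,:})$. The $A$-norm error of $x$ is the Euclidean distance from $M^Tx$ to the minimum-norm solution. For least squares with independent unit columns, take $A=M^TM$ and count nonzeros by columns.

**An example.** Let $n=2m$. Let $A_0$ be the direct sum of $m$ matrices of size $2\times2$, with unit diagonal and off-diagonal entries $1-(j/m)^2$ for $j=1,\dots,m$. Let $A$ have unit diagonal and $O(1)$ nonzeros per row, with $A_0/2\preceq A\preceq2A_0$. We use scalar blocks.

The weights $\sqrt2\,m/j$ on pair $j$ are admissible. Testing with $(1,-1)$ on that pair shows that both of its weights must be at least $m/(2j)$. This gives the last column of Table 1. Even the geometric mean $\sqrt{q/\mu_\infty}$ is of order $n^{3/2}$, whereas $K=\Theta(n\log n)$.

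**Disordered systems.** Localized near-singularity also arises in random media.

**Corollary 11.** *Let $M$ be a random invertible matrix indexed by $n\ge2$ points of an integer lattice of fixed dimension. Assume that its entries and its numbers of nonzeros per row are uniformly bounded. Suppose that*
$$\mathbb E|(M^{-1})_{ji}|^\nu\le C_1e^{-\beta|i-j|}\quad\text{for all }i,j,$$
*for constants $0<\nu<1$ and $C_1,\beta>0$. With probability at least $0.9$, the Kaczmarz form of Algorithm 3 reaches relative error $\varepsilon$ in $O(n^{1/\nu}(\log^8n+\log(1/\varepsilon)))$ operations. The constant depends on those in the hypotheses.*

*Proof.* Let $r_i$ be the norm of row $i$, and let $\Gamma=\sum_ze^{-\beta|z|}$, summed over the lattice. After the rows are normalized, the Cauchy–Schwarz inequality gives
$$y^TA^{-1}y=\sum_j\Big(\sum_i(M^{-1})_{ji}r_iy_i\Big)^2\le\sum_is_i^2y_i^2,\qquad s_i^2=\Gamma r_i^2\sum_je^{\beta|i-j|}(M^{-1})_{ji}^2.$$
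So $s$ is admissible. Subadditivity of fractional powers gives $\mathbb Es_i^\nu=O(1)$ and $\mathbb EK^\nu=O(n)$. Now apply Markov's inequality and Theorem 7. ∎

For any fixed $\nu<1$, Aizenman and Molchanov (1993) proved such a moment bound for the Anderson model at sufficiently large disorder. Those matrices may be indefinite and nearly singular.

## 7 Conclusions

Without momentum, greedy sampling attains the rate of the best sampling distribution. With momentum, residual-driven rules fall short of the best weighted bound by a polynomial factor. A greedy rule applied to random probes recovers that bound.

The results have four limits. They require independent sketches, so they do not cover row sampling in overdetermined systems. The constants and the factor $\ell^8$ are large, and we report no experiments. We do not analyze rounding errors. Finally, we do not prove that $K$ is a lower bound for all algorithms.

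## Appendix

We use two published results.

**Lemma 12** (Roosta-Khorasani and Ascher, 2015). *Let $F\succeq0$, and let $\xi_1,\dots,\xi_R$ be independent uniform sign vectors. If $R\ge24\log(2/\eta)$, then $\frac1R\sum_j\xi_j^TF\xi_j$ lies in $[\frac12\operatorname{tr}F,\frac32\operatorname{tr}F]$ with probability at least $1-\eta$.*

**Lemma 13** (standard; see Axelsson and Lindskog, 1986). *Let $P\succ0$. After $m$ steps of preconditioned CG, the relative $A$-norm error is at most $\max_{\lambda\in\operatorname{spec}(PA)}|f(\lambda)|$, for any polynomial $f$ of degree at most $m$ with $f(0)=1$. For $0<a<a'$, some such polynomial satisfies $|f|\le2e^{-2m\sqrt{a/a'}}$ on $[a,a']$.*

### A Proofs

**Proof of Theorem 1.** For $\alpha\in\{1,2\}$, put $r=2\alpha/(\alpha+2)$ and
$$\mathcal K_\alpha=\min_{s\text{ admissible}}\Big(\sum_i(c_is_i)^\alpha\Big)^{1/\alpha},\qquad Q_r=\max_{\|x\|_A=1}\Big(\sum_i(c_i\|x_i\|)^r\Big)^{1/r}.$$
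By homogeneity,
$$\mathcal K_\alpha^2=\inf_s\max_X\sum_i\frac{\operatorname{tr}X_{ii}}{s_i^2}.$$
Here $s>0$ satisfies $\sum_i(c_is_i)^\alpha\le1$, and $X\succeq0$ satisfies $\operatorname{tr}(AX)=1$. The objective is convex in $s$ and linear in $X$, and $X$ ranges over a compact convex set. So the infimum and the maximum may be exchanged. Hölder's inequality and its equality case then give
$$\mathcal K_\alpha^r=\max_X\sum_i(c_i^2\operatorname{tr}X_{ii})^{r/2}.$$
Taking $X$ of rank one gives $Q_r\le\mathcal K_\alpha$.

For the converse, draw $x\sim N(0,X)$ with $X$ optimal. Let $m_r$ be the $r$th absolute moment of a standard normal variable. When $X_{ii}\neq0$, the ratio $\|x_i\|^2/\operatorname{tr}X_{ii}$ is a convex combination of squared standard normals. Concavity therefore gives $\mathbb E\|x_i\|^r\ge m_r(\operatorname{tr}X_{ii})^{r/2}$. Hence
$$m_r\mathcal K_\alpha^r\le Q_r^r\,\mathbb E\|x\|_A^r\le Q_r^r.$$
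Part (b) is the case $\alpha=1$, since $m_{2/3}=2^{1/3}\Gamma(5/6)/\sqrt\pi>0.8$ and $0.8^{-3/2}<1.4$.

For (a), take $\alpha=2$ and unit prices, so that $Q_1^2\le\mathcal K_2^2\le\frac\pi2Q_1^2$. The number $Q_1$ is the norm of $A^{-1/2}$ from $\ell_2$ to block $\ell_1$. Passing to the adjoint gives $Q_1^2=1/\mu_\infty$. Finally, $\mu(w)\ge\mu>0$ holds exactly when $s_i=\sqrt{w_i/\mu}$ is admissible. Thus $\max_w\mu(w)=\mathcal K_2^{-2}$. ∎

**Proof of Lemma 2.** Put $W=S^{-2}$. In both cases $H\succeq W$ and $H_{ii}\preceq2I$. In this proof $x^*=H^{-1}b$ and $f(x)=\frac12\|x-x^*\|_H^2$. At the start of a step, let
$$x=u+v,\quad z=u-v,\quad y=u+\gamma v,\quad\bar z=u-\gamma v.$$
Then $\tau(z-y)=y-x$ and $\bar z=(1-\tau)z+\tau y$. With $g=-(\nabla f(y))_i$, the step produces $x^+=y+\frac12E_ig$ and $z^+=\bar z+\frac{s_i}2E_ig$. Therefore
$$f(x^+)\le f(y)-\tfrac14\|g\|^2,$$
$$\tfrac12\|z^+-x^*\|_W^2=\tfrac12\|\bar z-x^*\|_W^2+\tfrac1{2s_i}\langle g,(\bar z-x^*)_i\rangle+\tfrac18\|g\|^2.$$
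For $V=f(x)+\frac12\|z-x^*\|_W^2$, averaging over $i$ gives
$$\mathbb EV^+\le f(y)+\tfrac12\|\bar z-x^*\|_W^2-\tau\langle\nabla f(y),\bar z-x^*\rangle.$$
By convexity and $W\preceq H$,
$$\tfrac12\|\bar z-x^*\|_W^2\le\tfrac{1-\tau}2\|z-x^*\|_W^2+\tau f(y),$$
$$\tau\langle\nabla f(y),\bar z-x^*\rangle=2\tau f(y)+(1-\tau)\langle\nabla f(y),y-x\rangle\ge2\tau f(y)+(1-\tau)(f(y)-f(x)).$$
These combine to $\mathbb EV^+\le(1-\tau)V$. Initially $V\le\|x^*\|_H^2$, which proves the error bound.

For the cost, store $v$ as a scalar times a vector, and draw indices from an alias table. Step $t$ then costs $O(c_{i_t})$. We have $c_{i_t}\le C(s)$ and $\mathbb Ec_{i_t}=C(s)/\Sigma$, so $\mathbb Ee^{c_{i_t}/C(s)}\le1+2/\Sigma$. Since $N\le3\Sigma\Lambda$, Markov's inequality shows that $\sum_tc_{i_t}\le7\Lambda C(s)$ with probability at least $1-e^{-\Lambda}$.

For the transpose, put $a_t(j)=\frac{1+s_{i_t}}4+\frac{1-s_{i_t}}4\gamma^j$. Algorithm 1 computes
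$$g_t=b_{i_t}-\sum_{j<t}a_j(t-j)H_{i_ti_j}g_j,\qquad Zb=\sum_ta_t(N-t)E_{i_t}g_t.$$
Transposing this triangular system gives
$$g'_t=a_t(N-t)b_{i_t}-\sum_{j>t}a_t(j-t)H_{i_ti_j}g'_j,\qquad Z^Tb=\sum_tE_{i_t}g'_t.$$
Run this recursion backward, maintaining $\sum_{j>t}E_{i_j}g'_j$ and $\sum_{j>t}\gamma^{j-t}E_{i_j}g'_j$. Step $t$ again costs $O(c_{i_t})$. ∎

**Proof of Lemma 3.** Let $\zeta^2=8^{-p}/400$. To compute $Tv$, we approximate $x=H^{-1}S^{-1}v$ by $\tilde x$ and return $S^{-1}\tilde x$. We have
$$\|x\|_H^2=v^TTv\le\|v\|^2,\qquad\|S^{-1}(\tilde x-x)\|\le\|\tilde x-x\|_H.$$
By Lemma 2 and Markov's inequality, the product has error at most $\zeta\|v\|$ and cost $O(\Lambda C(s))$, except with probability at most $3e^{-\Lambda}/\zeta^2=\eta/(Rp)$. All $Rp/2$ products therefore succeed with probability at least $1-\eta/2$. The cost bound follows, because $R$, $p$ and $\Lambda$ are all $O(\log(2n/\eta))$.

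Since $\|T\|\le1$ and $n\le2^p$, on this event
$$\|y_j-T^{p/2}\xi_j\|^2\le\big((1+\zeta)^{p/2}-1\big)^2n\le4^p\zeta^2=2^{-p}/400.$$
Let $\bar\rho_i$ be the estimate obtained from exact products. The triangle inequality gives $|\sqrt{\hat\rho_i}-\sqrt{\bar\rho_i}|\le\Delta_i$, where $\sum_i\Delta_i^2\le2^{-p}/400$.

Apply Lemma 12 to each matrix $T^{p/2}E_iE_i^TT^{p/2}$. With probability at least $1-\eta/2$, all $i$ satisfy $\rho_i/2\le\bar\rho_i\le3\rho_i/2$. Then $\hat\rho_i\le3\rho_i+2\Delta_i^2$ and $\rho_i\le4\hat\rho_i+4\Delta_i^2$. Summing over $J$ gives (4). ∎

A marking round has $2^{-p}\le5\hat d$ and $k\le\hat d/50$. If the round is good, (4) therefore yields
$$\hat\rho(J)\le3\rho(J)+\hat d/40\ \text{ for all }J,\qquad d\le5\hat d.\tag{5}$$

**Proof of Lemma 4.** Let $s^*$ attain $K_k$, and let $O=\{i:s_i>50s_i^*\}$. We first show that the probes put little mass on $O$.

By Sylvester's law of inertia, $SAS-S^2(S^*)^{-2}$ has at most $k$ negative eigenvalues. So there is a subspace $\mathcal F$ of codimension at most $k$ on which
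$$v^TSASv\ge2500\|\Pi_Ov\|^2.$$
Let $\mathcal E$ be the span of the eigenvectors of $T$ with eigenvalue at least $1/8$. On $\mathcal E$ we have $v^TSASv\le7\|v\|^2$. Hence $\|\Pi_Ov\|^2\le\frac7{2500}\|v\|^2$ on $\mathcal E\cap\mathcal F$.

The compression of $\Pi_O$ to $\mathcal E$ thus has at most $k$ eigenvalues above $7/2500$, and none above 1. Split $T^p$ along $\mathcal E$ and $\mathcal E^\perp$, and use $T^p\preceq I$. This gives
$$\rho(O)=\operatorname{tr}(\Pi_OT^p)\le k+\frac{7d}{2500}+n8^{-p}.$$
Each term is at most $\hat d/50$. For the last one, $n8^{-p}\le4^{-p}\le5\hat d/256$. By (5), $\hat\rho(O)\le\hat d/4$.

Now let
$$J=\Big\{i:\ \frac{\hat\rho_i}{c_is_i}>\frac{\hat d}{200K_k}\Big\}.$$
Since $\sum_{i\notin O}c_is_i\le50K_k$, the blocks outside $J\cup O$ carry $\hat\rho$-mass at most $\hat d/4$. Thus $\hat\rho(J)\ge\hat d/2$. The set $J$ is an initial segment of the sorted order, so $\mathcal W\subseteq J$. Its definition gives $\sum_{i\in J}c_is_i\le200K_k$. The last claim follows from $e^{1/p}-1\le2/p$. ∎

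**Proof of Lemma 5.** Applying (5) to the set of all blocks gives $d\ge\frac{13}{40}\hat d\ge2^{-p}/16$. Applying it to $\mathcal W$ gives $\rho(\mathcal W)\ge\frac{19}{120}\hat d\ge d/32$.

Let $\Pi=\Pi_{\mathcal W}$, and move the weights along $e^{a\Pi}S$ for $0\le a\le1/p$. Along this path,
$$\frac{dT}{da}=-T\Pi(I-T)-(I-T)\Pi T.$$
Since $\psi'(t)=t^{p-1}/(1-t)$, we obtain
$$\frac{d\Psi}{da}=-2\phi(a),\qquad\phi(a)=\operatorname{tr}(\Pi T^p)=\|\Pi T^{p/2}\|_F^2.$$

We next show that $\phi$ cannot fall quickly. Work in an eigenbasis of $T$, with eigenvalues $t_j$. Entry $(j,l)$ of $dT/da$ has modulus at most $2\max\{t_j,t_l\}|\Pi_{jl}|$. By the product rule, entry $(j,l)$ of $dT^{p/2}/da$ has modulus at most $p\max\{t_j,t_l\}^{p/2}|\Pi_{jl}|$. Since $\sum_l\Pi_{jl}^2=\Pi_{jj}$,
$$\Big\|\frac{dT^{p/2}}{da}\Big\|_F^2\le p^2\sum_{j,l}(t_j^p+t_l^p)\Pi_{jl}^2=2p^2\phi.$$
Hence $|\phi'|\le2\sqrt2\,p\phi\le3p\phi$. The potential therefore drops by at least
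$$2\phi(0)\int_0^{1/p}e^{-3pa}\,da\ge\frac{\rho(\mathcal W)}{2p}\ge\frac d{64p}.\qquad∎$$

**Proof of Lemma 6.** By (3) and Lemma 5, every marking round starts with $\Psi\ge2^{-p}/(16p)$.

(a) Let $L=1+\log(1+\kappa)$. Initially $\Psi\le nL$, and each marking round multiplies $\Psi$ by at most $1-1/(64pL)$. So the number of marking rounds is at most
$$1+64pL\log(16p2^pnL)=O(p\ell^2).$$
Lemma 4 then gives $C(s)\le\sum_ic_i+O(K_k\ell^2)=O(K_k\ell^2)$.

(b) The weights only grow, so $2s$ stays admissible and $\|T\|\le4/5$ throughout. By (3), $\Psi\le5d/p\le5n/p$. Each marking round thus multiplies $\Psi$ by at most $1-1/320$. There are at most $1+320\log(80n2^p)=O(p)$ such rounds, and each adds at most $400K/p$ to $C(s)$.

(c) The stopping test and (4) give the bound on $d$. For $k=0$, it implies $\|T\|\le1/2$. ∎

**Proof of Theorem 7.** Lemma 3 holds for all weights, and $\sum_t\delta/(4t^2)<\delta/2$. So all rounds are good with probability at least $1-\delta/2$. Assume that they are.

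Step 1 returns admissible weights with $C(s)=O(K\ell^2)$. Lemma 6(b) applies to each pass of step 2. Its output $s'$ is admissible, and
$$C(s')\le\tfrac12C(s)+(C_0+1)K.$$
Each accepted pass multiplies $C(s)$ by at most $3/4$, and admissible weights have $C(s)\ge K$. So there are $O(1+\log\ell)$ passes. At the rejected pass, $C(s')>\frac34C(s)$, which forces $C(s)\le4(C_0+1)K$.

In total there are $O(\ell^3)$ rounds, each with $C(s)=O(K\ell^2)$. By Lemma 3 each round costs $O(K\ell^5)$, including the sort. The set-up therefore costs $O(K\ell^8)$.

By Lemma 2, step 3 reaches the stated accuracy at cost $O(K\log(6/(\varepsilon^2\delta)))$, except with probability at most $2e^{-\Lambda}/\varepsilon^2+e^{-\Lambda}\le\delta/2$. ∎

**Proof of Theorem 8.** As above, with probability at least $1-\delta/2$, step 1 costs $O(K_k\ell^8)$ and returns weights with $C(s)=O(K_k\ell^2)$ and $d\le1+200k$.

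Apply Lemma 2 to the columns of $H^{1/2}$. This gives
$$\mathbb E\|H^{1/2}ZH^{1/2}-I\|_F^2\le2ne^{-\Lambda}.$$
Except with probability $9ne^{-\Lambda}=\delta/2$, this norm is at most $1/2$, and $P$ can be applied at cost $O(K_k\ell^3)$. On this event,
$$\tfrac12H^{-1}\preceq P\preceq\tfrac32H^{-1}.$$

The eigenvalues of $H^{-1}A$ are $1-t_j$, where $t_j$ are those of $T$. Since $(1-1/p)^p\ge1/4$, at most $4d$ of the $t_j$ exceed $1-1/p$. By the Courant–Fischer theorem, the spectrum of $PA$ lies in $[1/(2p),3/2]$, apart from at most $4d$ eigenvalues in $[1/(4\kappa),1/(2p))$.

For each exceptional eigenvalue $\lambda'$, take the factor $1-\lambda/\lambda'$. Its modulus on $[1/(2p),3/2]$ is at most $6\kappa$. Multiply these factors by the polynomial of Lemma 13 for that interval. It follows that
$$O\big(\sqrt p\,((k+1)\ell+\log(1/\varepsilon))\big)$$
iterations suffice. Each costs $O(K_k\ell^3)$, which proves the bound. ∎

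**Proof of Theorem 9.** *Construction.* Let $m=h^4$ and $L=3h$. We build a rooted tree with hubs $1,\dots,L$, where hub 1 is the root. Hub $j$ has $m$ child edges $(j,1),\dots,(j,m)$, which form *layer* $j$. For $j<L$, the *spine edge* $(j,\sigma_j)$ leads to hub $j+1$. All other edges lead to leaves. The indices $\sigma_j$ are independent and uniform in $\{1,\dots,m\}$.

The unknowns are the $n=mL$ edges. Let $D$ be the node–edge matrix whose column for an edge is $(\mathbf 1_{\rm parent}-\mathbf 1_{\rm child})/\sqrt2$. Put $A=D^TD$. This matrix is positive definite, and its spectrum does not depend on $\sigma$.

Group the edges $(j,i)$ by $i$ and by the parity of $j$. This gives $q=2m$ blocks. Edges in one block share no node, so $A_{ii}=I$.

Let $\chi$ be the indicator of the nodes of depth at most $h$, where the root has depth 0. Put $b=D^T\chi$. Then $b$ equals $1/\sqrt2$ on layer $h+1$ and vanishes elsewhere, for every $\sigma$.

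*The bound on $K$.* The value of $x$ on an edge is $-\sqrt2$ times the sum of $Dx$ over the subtree below that edge. The squared values on leaf edges thus sum to at most $2\|x\|_A^2$. Each squared value on a spine edge is at most $2n\|x\|_A^2$.

Give weight $2\sqrt{nL}$ to the blocks that contain a spine edge, and weight 2 to the others. Then $\|S^{-1}x\|^2\le\|x\|_A^2$, so
$$K\le4m+2L\sqrt{nL}=22m=11q.$$

*The error of shallow points.* We have $Dx^*=\chi-\bar\chi\mathbf 1$, where $\bar\chi=(mh+1)/(3mh+1)\ge1/3$. Thus $\|x^*\|_A^2=2mh\bar\chi$. Suppose that $x$ is supported on layers $1,\dots,2h$. Then $Dx$ vanishes on the $mh$ nodes of depth greater than $2h$, and
$$\|x-x^*\|_A^2\ge mh\bar\chi^2\ge\tfrac16\|x^*\|_A^2.\tag{6}$$

*The frontier.* Start a counter at $F=h+1$. While $F\le2h$, raise it by one whenever the method picks the block containing $(F,\sigma_F)$. We claim that while $F\le2h$, every $x\in\mathcal V$ is supported on layers at most $F$ and vanishes on $(F,\sigma_F)$.

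For such an $x$, both $Ax$ and $b$ are supported on layers at most $F$. The added vector can be nonzero on $(F,\sigma_F)$ only in a step that raises $F$. The claim follows by induction. In particular, (6) holds for the output unless $F$ reaches $2h+1$.

*Each layer takes many steps.* Fix $j\in\{h+1,\dots,2h\}$. Let $A^{(j)}$ be $A$ with the rows and columns of all layers beyond $j$ set to zero. This matrix depends only on $\sigma_1,\dots,\sigma_{j-1}$. While $F\le j$, we have $Ax=A^{(j)}x$ for all $x\in\mathcal V$.

Condition on $\sigma_1,\dots,\sigma_{j-1}$ and on the internal randomness of the method. Until $F$ exceeds $j$, the run agrees with the run whose answers come from $A^{(j)}$. That run does not depend on $\sigma_j$, and each block contains at most one edge of layer $j$. So the probability that $F$ reaches $j$ and then leaves it within $m/8$ steps is at most $1/8$.

Finally, $q^{5/4}/40\le mh/16$. To reach $F=2h+1$ in that many steps, the method must pass at least $h/2$ of these $h$ layers within $m/8$ steps each. The expected number of such layers is at most $h/8$. By Markov's inequality, this has probability at most $1/4$. ∎
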